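# Truthful, Envy-Free and Approximately Efficient Lotteries for Additive Goods via Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lotteries that allocate $m$ indivisible goods among $n$ strategic agents with additive valuations and equal entitlements. The uniform lottery is truthful in expectation, is ex-ante envy-free, and can be implemented so that every outcome is proportional up to one good (PROP1). However, it can lose a factor of $n$ in Nash welfare. We give a polynomial-time mechanism that keeps all three guarantees, allocates every good, and loses only a factor of $O(\log n\cdot\log(mn))$ in ex-ante Nash welfare. Moreover, every agent's expected utility is within a factor of $O(\log^4 n\cdot\log^2(mn))$ of her utility in the competitive equilibrium from equal incomes. The mechanism uses cardinal reports and no money.

The construction rests on a property of matchings between $n$ agents and $n-1$ bundles. Leave out a random agent, auction the bundles to the others, and let them pay with fractions of what they win. We show that giving these payments to the excluded agent is exactly truthful and exactly envy-free in expectation, for every choice of bundles. Efficiency comes from drawing the bundles from a heavy-tailed distribution.

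**Keywords:** Fair Division, Matchings, Truthfulness, Envy-Freeness

## 1 Introduction

Indivisible goods often admit no envy-free allocation. The *best-of-both-worlds* approach therefore asks for a lottery that is envy-free in expectation and approximately fair in every outcome [3, 4]. Vishwa Prakash and Nimbhorkar [22] obtain such a lottery from a perfect matching polytope. Their Uniform Lottery gives each good to each agent with probability equal to her entitlement, and every outcome is proportional up to one item. These probabilities do not depend on the reports, so no agent gains in expectation by lying.

The cost is efficiency. Suppose that there are $n$ goods and that each agent values only one of them, a different one for each agent. Everyone could be fully satisfied, but the Uniform Lottery satisfies each agent with probability $1/n$. Some loss is unavoidable, since already for two agents a truthful and Pareto optimal rule is dictatorial [17]. The question is how large the loss must be.

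Earlier mechanisms are of two kinds.

- The truthful, envy-free rules that allocate everything stay close to equal division [12, 15, 18]. Those known to us for general additive valuations give an agent at most $2/n$ of any good. They lose a factor of $n/2$ on the instance above.
- The Partial Allocation mechanism of Cole, Gkatzelis and Goel [9] is truthful and envy-free, and it loses only a factor of $e$. It does so by discarding goods. When valuations are identical and $n$ is large, each agent receives about $1/e$ of her proportional share.

Returning the discarded goods is not straightforward. If everyone shares them, an agent can influence her own refund. If each refund is computed from the other agents' reports, the refunds differ and can cause envy. We show that a suitable matching market avoids both problems.

### 1.1 Our Contributions

All our results are for goods, additive valuations and equal entitlements.

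- **A truthful, envy-free rule that discards nothing.** Theorem 3.2 divides any $n-1$ fixed bundles completely among $n$ agents. The rule is exactly truthful and exactly envy-free. The proof uses a spanning tree that encodes all $n$ leave-one-out optimal matchings.

- **Best of both worlds.** Theorem 4.2 applies this rule to random bundles. The resulting polynomial-time mechanism allocates every good and is truthful in expectation, ex-ante envy-free and ex-post PROP1.

- **Approximate efficiency.** Theorem 5.3 shows that its ex-ante Nash welfare is within $O(\log n\cdot\log(mn))$ of the optimum. The same factor holds for Pareto optimality and for the core. To our knowledge, no truthful, envy-free mechanism allocating all goods was known to lose $o(n)$, even for $m=n$.

- **A guarantee for every agent.** Theorem 5.6 shows that each agent's expected utility is within $O(\log^4 n\cdot\log^2(mn))$ of her competitive utility.

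The efficiency bounds are asymptotic, and we have not optimized the constants. They are polylogarithmic in $n$ when $m$ is polynomial in $n$. Our ex-ante envy-freeness refers to the reported cardinal valuations. The ordinal version used in [22] forces some agent to lose a factor of $n$ (Appendix A.2).

### 1.2 Related Work

Our starting point is the Uniform Lottery of [22], and their question of which efficiency guarantees can accompany fairness. They work with rankings and arbitrary entitlements, and they obtain sequencibility for a deterministic allocation.

Truthful best-of-both-worlds lotteries are studied by Babaioff, Ezra and Feige [4], Bu and Tao [7], Babaioff, Feige and Manaker Morag [5], and Ma, Tao and Wang [15]. For general additive valuations, these works strengthen ex-post fairness rather than efficiency. Shende and Purohit [18] and Basteck and Ehlers [6] prove limits on the efficiency of truthful, envy-free *ordinal* rules for random assignment.

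The closest work on efficiency is [9], which also shows that no truthful mechanism guarantees every agent more than $(n+1)/(2n)$ of her competitive utility. Abebe, Cole, Gkatzelis and Hartline [1] avoid disposal in one-sided matching by sampling agents. They obtain a $2^{O(\sqrt{\log n})}$ approximation and do not claim envy-freeness.

We borrow several tools.

- Paying with a fraction of one's own bundle is the idea of [9]. We use it in the assignment auction of Leonard [14].
- Giving an auction's revenue to a randomly excluded agent is the scheme of Faltings [11].
- The tree in Lemma 3.1 is the linkage tree of Sturmfels and Zelevinsky [20]; see also [16].
- Heavy-tailed scaling, which lets a maximum estimate a sum, is familiar from precision sampling [2].
- The final rounding step is standard [3, 8, 19].

The new steps are the envy-freeness of the combined rule and its efficiency on random bundles.

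## 2 Preliminaries

Let $A=\{1,\dots,n\}$, with $n\ge2$, be the set of agents, and let $B$ be a set of $m$ goods. A *bundle* is a vector $z\in\mathbb R_{\ge0}^B$. Agent $i$ has a nonzero valuation $v_i\in\mathbb R_{\ge0}^B$, and $v_i(z)=\sum_b v_i(b)z(b)$. We write $S-i$ for $S\setminus\{i\}$.

**Fractional and Randomized Allocations:** A *fractional allocation* is a tuple $X=\langle X_1,\dots,X_n\rangle$ of bundles that sum to the all-ones vector $\mathbf 1$. A lottery over partitions of $B$ *implements* $X$ if agent $i$ receives good $b$ with probability $X_i(b)$.

**Mechanisms:** A mechanism maps reported valuations to a lottery. It is *truthful in expectation* if reporting her true valuation maximizes each agent's expected utility, whatever the others report.

### 2.1 Fairness and Efficiency Notions

**Definition 2.1 (EF and PROP1).** A lottery implementing $X$ is *ex-ante envy-free* if $v_i(X_i)\ge v_i(X_k)$ for all $i,k$. It is *ex-post PROP1* if, in every outcome, each agent $i$ reaches value $v_i(B)/n$ after at most one good is added to her set.

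**Definition 2.2 ($\rho$-efficiency).** A lottery with positive expected utilities $u_1,\dots,u_n$ is *$\rho$-efficient* if every fractional allocation $Y$ satisfies
$$\frac1n\sum_{i\in A}\frac{v_i(Y_i)}{u_i}\le\rho .$$

For $\rho=1$ this is Kelly's proportional fairness [13]. By the AM–GM inequality, a $\rho$-efficient lottery has Nash welfare $(\prod_i u_i)^{1/n}$ within a factor $\rho$ of the maximum.

Such a lottery is also in the $\rho$-approximate core. Suppose a coalition $S$ could use $|S|/n$ of every good to give each member $i$ more than $\rho u_i$. Scaling their bundles by $n/|S|$ would violate the definition. The case $S=A$ is approximate Pareto optimality.

**Competitive Equilibrium:** By the theorem of Eisenberg and Gale [10], there are prices $p\ge0$ with $\sum_b p_b=1$ and a fractional allocation $X^*$ with the following property. After each valuation is multiplied by a suitable positive constant,
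$$v_i(b)\le p_b,\qquad v_i(b)=p_b\ \text{ if }X_i^*(b)>0,\qquad \sum_b p_bX^*_i(b)=\frac1n. \tag{1}$$
This is the competitive equilibrium from equal incomes [21]. We call $v_i(X_i^*)$ the *competitive utility* of agent $i$.

### 2.2 Matchings

A *market* is a list of $n-1$ bundles $z_1,\dots,z_{n-1}$ with positive coordinates, called *lots*. The *product* of a matching between agents and lots is the product of $v_i(z_\ell)$ over its edges $i\ell$. For $S\subsetneq A$, let $P(S)$ be the largest product of a matching whose set of agents is $S$, with $P(\emptyset)=1$.

Let $|S|=n-1$. The *auction among $S$* chooses a matching $M$ of $S$ with product $P(S)$. The agent $i$ matched to lot $\ell$ receives $q_\ell z_\ell$, where
$$q_\ell=\frac{P(S)}{v_i(z_\ell)\,P(S-i)}.$$
Her utility is $P(S)/P(S-i)$. The next lemma is the multiplicative form of known facts [9, 14].

**Lemma 2.3.** *However ties between optimal matchings are broken, the following hold.*

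1. *$0<q_\ell\le1$ for every lot.*
2. *No agent of $S$ gains by misreporting.*
3. *No agent of $S$ prefers another agent's bundle to her own.*
4. *The fractions $q_\ell$ do not depend on the choice of $M$.*

*Proof.* Let $w_i$ be the product of $M$ after deleting the edge of agent $i$. Her fraction is $w_i/P(S-i)$, which gives (1).

Whatever she reports, her true utility is the true product of some matching of $S$, divided by $P(S-i)$. The denominator does not depend on her report, and truthful reporting maximizes the numerator. This gives (2).

For (3), let $k\ne i$ hold lot $\ell$. Form a multigraph from three parts: $M$ without the edge of $k$, an optimal matching of $S-i$, and the edge $i\ell$. Agent $k$ has degree one, the other agents have degree two, and each lot has degree at most two. By König's edge-colouring theorem, the edges split into a matching of $S$ and a matching of $S-k$. Hence
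$$v_i(z_\ell)\,w_k\,P(S-i)\le P(S)\,P(S-k),$$
which says that $v_i(q_\ell z_\ell)\le P(S)/P(S-i)$.

For (4), let another optimal matching give lot $\ell$ to agent $i$, with fraction $q'_\ell$. By (3), $v_i(q_\ell z_\ell)\le P(S)/P(S-i)=v_i(q'_\ell z_\ell)$. So $q_\ell\le q'_\ell$, and equality follows by symmetry. ∎

## 3 Truthful and Envy-Free Division of a Market via Matchings

Fix a market. We will run $n$ auctions, each leaving out one agent. We first describe all of them by a single tree.

Given weights $\lambda\in\mathbb R_{>0}^A$, the *score* of lot $\ell$ is $s_\ell=\max_i\lambda_iv_i(z_\ell)$. An agent attaining this maximum is *tight* for $\ell$.

**Lemma 3.1 (cf. [16, 20]).** *Let $\lambda_j=P(A-j)$ for all $j\in A$. There is a spanning tree $\mathcal T$ on $A$, with edges in bijection with the lots, such that both ends of each edge are tight for its lot.*

*Let $e(i,j)$ be the first edge on the path from $i$ to $j$. For every $j$, matching each $i\ne j$ to the lot $e(i,j)$ gives an optimal matching $M_j$ of $A-j$.*

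*Proof.* Consider the transportation problem in which each agent sends $n-1$ units and each lot receives $n$ units. A unit sent from $i$ to $\ell$ earns $\ln v_i(z_\ell)$. Take an optimal vertex. Its support is a forest.

A component with $r$ agents and $r'$ lots satisfies $r(n-1)=r'n$. Since $n$ and $n-1$ are coprime, $r=n$. The support is therefore a spanning tree with $2n-2$ edges. Each lot needs at least two senders, so each has exactly two. Replacing each lot by an edge between its senders gives $\mathcal T$.

By duality, there are positive numbers $\lambda_i$ and $s_\ell$ with $\lambda_iv_i(z_\ell)\le s_\ell$ for all $i,\ell$, and with equality on the support. Every matching of $A-j$ thus has product at most $\prod_\ell s_\ell/\prod_{i\ne j}\lambda_i$, and $M_j$ attains this bound. Hence
$$P(A-j)=\frac{\prod_\ell s_\ell}{\prod_{i\ne j}\lambda_i}. \tag{2}$$
So $\lambda_j$ is proportional to $P(A-j)$, and we rescale to make them equal. ∎

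**The Tree Rule:** For each $j\in A$, run the auction among $A-j$ with the matching $M_j$. Let $y_i^j$ be the bundle that agent $i\ne j$ receives. The excluded agent $j$ receives what remains,
$$y_j^j=Z-\sum_{i\ne j}y_i^j,\qquad\text{where } Z=\sum_\ell z_\ell .$$
The rule gives agent $i$ the bundle $W_i=\frac1n\sum_{j\in A}y_i^j$. Appendix A.1 has a small example.

The tree is computable in polynomial time. Solve the transportation problem by successive shortest paths, and then cancel cycles in the support. Path lengths can be compared by multiplying values, so rational arithmetic suffices.

**Theorem 3.2.** *For every market, the Tree Rule is truthful and envy-free, and its bundles are nonnegative and sum to $Z$.*

*Proof.* Nonnegativity follows from Lemma 2.3(1), and the bundles sum to $Z$ by construction.

For $j\ne i$, truthful reporting maximizes $v_i(y_i^j)$ by Lemma 2.3(2). The remaining bundle is $y_i^i=\sum_\ell(1-q_\ell)z_\ell$, with the fractions of the auction among $A-i$. By Lemma 2.3(4), it does not depend on the report of $i$, even if that report affects the tie-breaking. So the rule is truthful.

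We now prove envy-freeness. Take $\lambda_j=P(A-j)$, and define
$$\hat z_e=\frac{z_e}{s_e},\qquad \omega_{ij}=\frac{\lambda_i\lambda_j}{P(A-i-j)}\quad(i\ne j).$$
Agent $i$ is tight for $e(i,j)$, so the definition of the auction gives $y_i^j=\omega_{ij}\hat z_{e(i,j)}$. Since $\omega_{ij}=\omega_{ji}$, the rule is a sum of pairwise exchanges:
$$nW_i=Z+\sum_{j\ne i}\omega_{ij}\bigl(\hat z_{e(i,j)}-\hat z_{e(j,i)}\bigr). \tag{3}$$

Fix agents $i\ne k$, and put $c_e=\lambda_iv_i(\hat z_e)$. Then $0<c_e\le1$, and $c_e=1$ if $e$ is incident with $i$.

For an edge $e$, let $j$ be its end farther from $i$, and let $j'$ be its end farther from $k$. As $e$ ranges over the edges, $j$ ranges over $A-i$ and $j'$ ranges over $A-k$. Also, $e(j,i)=e(j',k)=e$. By (3),
$$n\lambda_i\bigl(v_i(W_i)-v_i(W_k)\bigr)=\sum_e\Bigl[\omega_{ij}(1-c_e)-\omega_{kj'}\bigl(c_{e(k,j')}-c_e\bigr)\Bigr]. \tag{4}$$
We show that every term is nonnegative.

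If $e$ is incident with $k$, then $e(k,j')=e$, and the term equals $\omega_{ij}(1-c_e)\ge0$.

Otherwise $j,j'\ne k$, and $e(k,j)$ and $e(k,j')$ are the same edge $f$. We use two inequalities.

- We have $\omega_{kj'}\le\omega_{kj}$. This is trivial if $j=j'$. If not, consider the auction without $k$. Agent $j'$ receives $\omega_{kj'}\hat z_e$, and agent $j$ is tight for $e$ and does not envy her.
- We have $c_f\,\omega_{kj}\le\omega_{ij}$. Indeed, in the auction without $j$, agent $k$ receives $\omega_{kj}\hat z_f$, and agent $i$ does not envy her.

Since $c_f\le1$, we conclude that
$$\omega_{kj'}(c_f-c_e)\le\omega_{kj'}\,c_f(1-c_e)\le\omega_{ij}(1-c_e).$$
So the sum in (4) is nonnegative. ∎

The weights and scores also bound the utilities.

**Proposition 3.3.** *For every agent $i$, we have $v_i(W_i)\ge\dfrac{n-1}{n}\cdot\dfrac{\min_\ell s_\ell}{\lambda_i}$.*

*Proof.* Let $j\ne i$. A matching of $A-i-j$ omits one lot, so
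$$P(A-i-j)\le\frac{\prod_\ell s_\ell}{\min_\ell s_\ell\cdot\prod_{h\ne i,j}\lambda_h}.$$
By (2), $v_i(y_i^j)=P(A-j)/P(A-i-j)\ge\min_\ell s_\ell/\lambda_i$. Summing over $j\ne i$ gives the claim. ∎

## 4 Best of Both Worlds

We now choose the lots. To preserve truthfulness, we choose them without looking at the reports.

Let $R=\lceil\log_2(mn)\rceil$. A *random lot* has independent coordinates. Each coordinate starts at $1$ and doubles as long as a fair coin shows heads, up to at most $R$ doublings. Thus
$$\mathbb E[z(b)]=\mu:=1+\frac R2,\qquad \frac1{2x}\le\Pr[z(b)\ge x]\le\frac1x\quad\text{for }1\le x\le2^R. \tag{5}$$
A *random market* consists of $n-1$ independent random lots.

To pass from fractions to indivisible goods, we use the following known lemma [3, 8]. Its proof is the slot construction of [19, 22].

**Lemma 4.1.** *Every rational fractional allocation $X$ can be implemented in polynomial time so that, in every outcome, each agent $i$ reaches value $v_i(X_i)$ after at most one good is added to her set.*

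*Proof.* Sort the contents of $X_i$ by decreasing value to $i$, and cut them into slots of mass one. The last slot may be smaller. This gives a fractional matching between slots and goods that saturates every good and every full slot. Decompose it into integral matchings with the same property, and sample one.

Let $G$ be the set that $i$ receives, and let $Q$ be a prefix of her order. Write $X_i(Q)=\sum_{b\in Q}X_i(b)$. Her first $\lfloor X_i(Q)\rfloor$ slots contain only goods of $Q$, so $|G\cap Q|\ge\lfloor X_i(Q)\rfloor$.

If $G=B$, we are done. Otherwise let $b$ be the first good in her order outside $G$. A prefix that omits $b$ lies inside $G$, and every other prefix gains one good when $b$ is added. So $G\cup\{b\}$ contains at least $X_i(Q)$ goods of every prefix $Q$. Summation by parts gives $v_i(G\cup\{b\})\ge v_i(X_i)$. ∎

---
**Algorithm 1: Tree Lottery**

**Input:** Reported valuations $v_1,\dots,v_n$, normalized so that $v_i(B)=1$.
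**Output:** A partition of $B$.

1. Draw $J=4m2^R$ independent random markets.
2. Let $H$ be the sum of all their lots, and let $D=\max_bH(b)$.
3. Apply the Tree Rule to each market. Let $W_i^\tau$ be the bundle of agent $i$ in market $\tau$.
4. Set $X_i=\frac1D\sum_{\tau=1}^JW_i^\tau+\frac1n\left(\mathbf 1-\frac HD\right)$.
5. Return an outcome sampled from $X$ by Lemma 4.1.
---

**Theorem 4.2.** *For additive valuations and equal entitlements, Algorithm 1 allocates every good and is truthful in expectation, ex-ante envy-free and ex-post PROP1. It runs in polynomial time on rational inputs.*

*Proof.* Fix the markets drawn in Step 1. Neither they nor $H$ and $D$ depend on the reports. By Theorem 3.2, $X$ is an envy-free fractional allocation, and truthful reporting maximizes $v_i(X_i)$. Step 5 preserves expected utilities, and both properties survive averaging over Step 1.

Summing $v_i(X_i)\ge v_i(X_k)$ over $k$ gives $v_i(X_i)\ge v_i(B)/n$. By Lemma 4.1, every outcome is PROP1. Finally, $J<8m^2n$, so the running time is polynomial. ∎

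## 5 Beyond Fairness: Efficiency Guarantees

For a weight vector $\lambda\in\mathbb R_{\ge0}^A$, define
$$\pi_\lambda(b)=\max_i\lambda_iv_i(b),\qquad \Pi(\lambda)=\sum_b\pi_\lambda(b).$$
We view $\pi_\lambda$ as a price vector. The function $\Pi$ is homogeneous. It satisfies $\Pi(\lambda\vee\lambda')\le\Pi(\lambda)+\Pi(\lambda')$, where $\vee$ is the coordinatewise maximum. Every fractional allocation $Y$ satisfies
$$\sum_i\lambda_iv_i(Y_i)\le\Pi(\lambda). \tag{6}$$

The *normalized weights* of a market are the weights of Lemma 3.1, scaled so that $\Pi(\lambda)=1$. This scaling affects neither tightness nor Proposition 3.3.

### 5.1 Nash Welfare and the Core

By Proposition 3.3, we need every lot to have a large score. We first treat prices that are independent of the lot.

**Lemma 5.1.** *Fix $\pi\in\mathbb R_{\ge0}^B$ with $\sum_b\pi(b)=1$, and let $0<\kappa\le1/2$. A random lot satisfies*
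$$\Pr\Bigl[\max_b\pi(b)z(b)<\kappa\Bigr]\le e^{-1/(4\kappa)}.$$

*Proof.* If some $\pi(b)\ge\kappa$, the probability is zero, since $z(b)\ge1$. Assume otherwise. The goods with $\pi(b)<\kappa2^{-R}$ have total price at most $m\kappa2^{-R}\le1/2$. By (5), each other good satisfies $\pi(b)z(b)\ge\kappa$ with probability at least $\pi(b)/(2\kappa)$. These events are independent, and their probabilities sum to at least $1/(4\kappa)$. ∎

The actual weights depend on all the lots. The tree shows that their dependence on any single lot is very limited.

**Lemma 5.2.** *Let $\kappa=1/(8\ln(4n))$. With probability at least $15/16$, every lot of a random market has score at least $\kappa/2$ under the normalized weights.*

*Proof.* For a lot $\ell$ and an agent $h$, define a weight vector $\nu^{\ell,h}$ as follows. Its coordinate $h$ is zero. For $j\ne h$, its coordinate $j$ is the largest product of a matching of $A-h-j$ that avoids lot $\ell$.

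This vector is independent of $z_\ell$. By Lemma 5.1 and a union bound, with probability at least $1-n^2/(4n)^2=15/16$, all pairs $\ell,h$ satisfy
$$\max_b\pi_{\nu^{\ell,h}}(b)\,z_\ell(b)\ge\kappa\,\Pi(\nu^{\ell,h}). \tag{7}$$

Assume (7), and take $\lambda_j=P(A-j)$. Fix a lot $\ell$, and let $h,h'$ be the ends of its edge in $\mathcal T$. Put
$$\nu=v_h(z_\ell)\,\nu^{\ell,h},\qquad \nu'=v_{h'}(z_\ell)\,\nu^{\ell,h'}.$$
For $j\ne h$, the number $\nu_j$ is the best product of a matching of $A-j$ that gives $\ell$ to $h$, and similarly for $\nu'$. The optimal matching $M_j$ gives $\ell$ to $h$ or to $h'$. Hence $\lambda=\nu\vee\nu'$.

One of the two vectors, say $\nu$, therefore has $\Pi(\nu)\ge\Pi(\lambda)/2$. By (7),
$$s_\ell\ge\max_b\pi_\nu(b)z_\ell(b)\ge\kappa\,\Pi(\nu)\ge\frac\kappa2\,\Pi(\lambda).$$
Normalizing $\lambda$ proves the lemma. ∎

**Theorem 5.3.** *For additive valuations and equal entitlements, the lottery of Algorithm 1 is $\rho$-efficient, where*
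$$\rho=32(R+2)\ln(4n)=O(\log n\cdot\log(mn)).$$

*Proof.* Each $H(b)$ is a sum of $J(n-1)$ independent variables with mean $\mu$ and variance at most $2^R\mu$. By Chebyshev's inequality, it exceeds $2\mu J(n-1)$ with probability at most $2^R/J=1/(4m)$. So $D\le2\mu J(n-1)$ with probability at least $3/4$.

Let $\lambda$ be the normalized weights of the first market. Let $\mathcal G$ be the event that this bound on $D$ holds and that the first market satisfies the conclusion of Lemma 5.2. Then $\Pr[\mathcal G]\ge11/16$. On $\mathcal G$, Proposition 3.3 gives
$$\frac{v_i(W_i^1)}{D}\ge\frac{\kappa}{4\mu Jn\lambda_i}.$$
The same argument applies to each of the $J$ markets. Hence the expected utility of agent $i$ satisfies
$$u_i\ge\frac{\kappa}{4\mu n}\,\mathbb E\!\left[\frac{\mathbf 1_{\mathcal G}}{\lambda_i}\right]=\frac{2}{\rho n}\,\mathbb E\!\left[\frac{\mathbf 1_{\mathcal G}}{\lambda_i}\right]. \tag{8}$$

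Put $\bar\lambda_i=\mathbb E[\lambda_i\mid\mathcal G]$. Since $\Pr[\mathcal G]\ge1/2$, Jensen's inequality gives $u_i\ge1/(\rho n\bar\lambda_i)$. By (6), every fractional allocation $Y$ satisfies
$$\frac1n\sum_i\frac{v_i(Y_i)}{u_i}\le\rho\sum_i\bar\lambda_iv_i(Y_i)\le\rho.\qquad∎$$

### 5.2 A Guarantee for Every Agent

Theorem 5.3 still allows a few agents to do badly. To exclude this, we bound every individual weight.

In this subsection, valuations are scaled as in (1), so every competitive utility is $1/n$. The scaling changes neither the algorithm nor the products $\lambda_iv_i$ for normalized weights. Applying (6) to $X^*$ gives
$$\sum_i\lambda_i\le n. \tag{9}$$

The next lemma controls the dependence of the weights on several lots at once.

**Lemma 5.4.** *Fix $n-r$ lots, where $1\le r\le n$. Let $F$ be a finite nonempty set of positive weight vectors. Suppose that, under each vector in $F$, any $k\ge1$ of these lots have at least $k+1$ distinct tight agents in total. Then the coordinatewise maximum $\lambda^0$ of $F$ is the coordinatewise maximum of at most $r$ members of $F$.*

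*Proof.* For $\lambda\in F$, let $E_\lambda=\{i:\lambda_i=\lambda^0_i\}$. These sets cover $A$. For $E\subseteq A$, let $N(E)$ be the set of lots for which some agent of $E$ is tight under $\lambda^0$.

A lot in $N(E_\lambda)$ has the same score under $\lambda$ and $\lambda^0$. So each agent tight for it under $\lambda$ belongs to $E_\lambda$, and is also tight for it under $\lambda^0$.

Start with $E=\emptyset$, and repeatedly add to $E$ a set $E_\lambda\not\subseteq E$. Suppose a step adds $k$ lots to $N(E)$. All agents tight for these lots under $\lambda$ lie in $E_\lambda\setminus E$. So the step adds at least $k+1$ agents, and this is also true when $k=0$.

Thus $|E|-|N(E)|$ increases at every step. It starts at $0$ and ends at $n-(n-r)=r$. Hence at most $r$ of the sets $E_\lambda$ cover $A$. ∎

**Lemma 5.5.** *With probability at least $7/8$, the normalized weights of a random market satisfy $\max_i\lambda_i=O(\mu\log^3n)$, with an absolute implied constant.*

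*Proof.* The idea is that agents of large weight force many more agents to have nearly as large a weight. Repeating this contradicts (9). Set
$$t=\lceil4\ln(4n)\rceil,\qquad d=40t,\qquad \Gamma=1200\,d\mu .$$

Call a good *regular* if $2^{-R}\le dp_b\le1$. Call an agent *light* if $X^*$ gives her no part of any good with $p_b>1/d$. The goods with $dp_b<2^{-R}$ have total price at most $1/(dn)$. So a light agent spends at least $1/(2n)$ on regular goods.

For the analysis only, mark each pair $(\ell,b)$ independently with an agent, choosing $i$ with probability $X_i^*(b)$. A regular good $b$ is a *witness* for agent $i$ in lot $\ell$ if $(\ell,b)$ is marked $i$ and $p_bz_\ell(b)\ge1/d$. By (5), this has probability between $\frac12dp_bX_i^*(b)$ and $dp_bX_i^*(b)$.

Agent $i$ *claims* a lot if it contains a witness for her. The *remainder* $z'$ of the claim is the lot with the coordinate of her first witness set to zero, using a fixed order of the goods. The claim is *bad* if $\sum_b\pi_\lambda(b)z'(b)>\Gamma$.

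**Step 1: small sets claim many lots.** Let $S$ be a set of $k$ light agents, where $1\le k\le n/d$. Different goods are independent. So a given lot is claimed by some member of $S$ with probability at least
$$1-e^{-dk/(4n)}\ge\frac{dk}{5n}.$$
The expected number of such lots is at least $dk/10$. By a Chernoff bound, there are fewer than $dk/20=2tk$ with probability at most $e^{-tk/2}$.

A union bound over all $S$ costs at most $\sum_{k\ge1}(ne^{-t/2})^k\le1/16$. So, with probability at least $15/16$, every such set $S$ claims at least $2t|S|$ distinct lots.

**Step 2: each agent has few bad claims.** Fix an agent $i$, and let $K$ be the set of lots she claims. Since $\mathbb E|K|\le d$, a Chernoff bound gives $\Pr[|K|\ge2d]\le e^{-d/3}$.

Condition on a set $K$ with $|K|<2d$, on all lots outside $K$, and on which good is the first witness in each lot of $K$. The remainders are then independent. Each of their coordinates has mean at most $\mu$. Indeed, goods after the first witness are unconditioned, and conditioning an earlier good not to be a witness cannot increase its mean.

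Let $F$ be the finite set of normalized weights of all possible markets that agree with ours outside $K$. In each such market, any $k\ge1$ lots are edges of a tree, so they have at least $k+1$ tight agents. Apply Lemma 5.4 to the lots outside $K$, with $r=|K|+1$. It gives a vector $\lambda^0$, determined by the conditioning, such that
$$\lambda\le\lambda^0\qquad\text{and}\qquad\Pi(\lambda^0)\le2d.$$

A bad claim therefore has $\sum_b\pi_{\lambda^0}(b)z'(b)>\Gamma$. These latter events are independent. By Markov's inequality, each has probability at most $2d\mu/\Gamma=1/600$. At least $t$ of them occur with probability at most
$$\binom{2d}{t}600^{-t}\le\left(\frac{80e}{600}\right)^t\le e^{-t}.$$
Since $n(e^{-d/3}+e^{-t})\le1/16$, with probability at least $15/16$ every agent has fewer than $t$ bad claims.

**Step 3: large weights spread.** Assume the conclusions of Steps 1 and 2. Let $S_L=\{i:\lambda_i>L\}$, and consider $L\ge d$. By (9), $|S_L|\le n/d$. Every member of $S_L$ is light, because $X_i^*(b)>0$ implies $\lambda_ip_b=\lambda_iv_i(b)\le\Pi(\lambda)=1$.

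Hence at least $t|S_L|$ lots have a claim by a member of $S_L$ that is not bad. Let $\ell$ be such a lot, claimed by $i\in S_L$ with first witness $b$. Let $h$ be either end of its edge in $\mathcal T$. By (1),
$$\lambda_ip_bz_\ell(b)\le s_\ell=\lambda_hv_h(z_\ell)\le\lambda_hp_bz_\ell(b)+\Gamma .$$
Since $p_bz_\ell(b)\ge1/d$, we get $\lambda_h\ge\lambda_i-d\Gamma$.

These lots are edges of a forest, and all their ends lie in $S_{L-d\Gamma}$. Therefore
$$|S_{L-d\Gamma}|\ge t|S_L|\ge2|S_L|\qquad\text{for all }L\ge d.$$
If some weight exceeded $d+d\Gamma\lceil\log_2n\rceil$, repeated doubling would give $|S_d|\ge n$. This contradicts $|S_d|\le n/d$. So every weight is at most $d+d\Gamma\lceil\log_2n\rceil=O(\mu\log^3n)$. ∎

**Theorem 5.6.** *For additive valuations and equal entitlements, every agent's expected utility under Algorithm 1 is at least her competitive utility divided by $O(\log^4n\cdot\log^2(mn))$.*

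*Proof.* Let $\Lambda$ be the bound of Lemma 5.5. With probability at least $11/16-1/8>1/2$, the event $\mathcal G$ occurs and all normalized weights of the first market are at most $\Lambda$. By (8), $u_i\ge1/(\rho\Lambda n)$. The competitive utility is $1/n$, and $\rho\Lambda=O(\log^4n\cdot\log^2(mn))$. ∎

## 6 Conclusion

For additive goods and equal entitlements, truthfulness in expectation, ex-ante envy-freeness and ex-post PROP1 can be kept together at a polylogarithmic cost in efficiency, with every good allocated. Truthfulness and envy-freeness come from the tree of leave-one-out matchings, and they hold for every choice of lots. The distribution of the lots matters only for efficiency.

Two questions remain open. We do not know whether the loss can be made constant, or even polylogarithmic in $n$ alone. The lower bound of [9] for individual agents only approaches $2$. We also do not know whether the result extends to weighted envy-freeness. Replacing an agent by several copies does not settle this, because Theorem 3.2 does not cover joint misreports.

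## Appendix A: Examples

### A.1 The Tree Rule for Three Agents

Suppose agents $1,2,3$ value the lots $(z_1,z_2)$ at $(4,1)$, $(2,1)$ and $(1,1)$. Then $\lambda=(2,4,4)$. The tree joins agents $1$ and $2$ by $z_1$, and agents $2$ and $3$ by $z_2$.

When agent $3$ is excluded, agent $1$ wins $z_1$ and keeps half of it. The other half goes to agent $3$. In the other two auctions, the winners keep their whole lots. Thus
$$W_1=\tfrac12z_1,\qquad W_2=\tfrac13z_1+\tfrac13z_2,\qquad W_3=\tfrac16z_1+\tfrac23z_2 .$$
Agents $1$ and $3$ strictly prefer their own bundles, and agent $2$ values all three at $1$.

### A.2 Ordinal Envy-Freeness Forces a Linear Loss

Take $n$ goods that all agents rank in the same order, with $b_1$ first. Agent $1$ values only $b_1$, and the other agents value all goods equally. Equal prices form a competitive equilibrium in which agent $1$ receives all of $b_1$.

Suppose a lottery is ex-ante envy-free under every valuation consistent with the rankings. It must then give $b_1$ to all agents with the same probability. So agent $1$ receives only $1/n$ of her competitive utility, even when incentives are ignored.
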